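# The Price of Depth in DeepMatch: Sharp Rates for Covariate Balancing Against a Weight-Decayed Discriminator

Claude

*Autonomous unpublished manuscript*

**Abstract**

DeepMatch estimates causal effects by training control weights against a neural discriminator, and its guarantee is a root-$n$ rate for neural networks. We determine how much of this guarantee survives when the discriminator is a ReLU network with $H$ hidden layers and ordinary weight decay. With any fixed positive decay, the estimator is inconsistent. With the best tuning, its dimension-free worst-case error is of exact order $n^{-1/(2H)}$. For $H\ge2$, one distribution forces a bias of this order at all tuning parameters simultaneously, so an oracle that knows the true effect can do no better. With wide networks, $d$ covariates and tuning fixed in advance, the root-$n$ rate is attainable if and only if $H=1$ or $dH\le4$. Raising the penalty to the power $(H+1)/2$ restores the root-$n$ rate at every depth and dimension.

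## 1 Introduction

A weighting estimator is credible when the weighted controls resemble the treated units. DeepMatch (Kallus, 2018) measures resemblance by the penalized log likelihood of the best neural classifier of the two groups, and it chooses weights that make this quantity small. Thm. 8 of that paper bounds the resulting error by $n^{-1/2}$ plus the Rademacher complexity of a unit ball of discriminators. That complexity is $O(n^{-1/2})$ at any fixed depth, which suggests that depth costs only a constant.

The paper treats two penalties as interchangeable. Its discriminative distance, eq. (3.1) there, charges $t^2$ for multiplying a discriminator by $t$. Its algorithm and its Thm. 8 charge a quadratic function of the network's parameters, the leading example being weight decay. These agree for a linear discriminator. With $H$ hidden layers, weight decay charges only $t^{2/(H+1)}$.

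In this paper, we show that this difference determines the rate. A concave penalty is heavy on the small discriminators that detect slight imbalances and light on the large ones that memorize the sample. Decay strong enough to prevent memorization therefore hides imbalances far larger than $n^{-1/2}$. Weaker decay leads the weights to flee the controls that can be memorized, which also causes bias. We prove matching upper and lower bounds for this trade-off.

The most delicate case lies between the two regimes, where the equilibrium of the game has no closed form. There we use optimality conditions for the discriminator to show that the bias keeps the same sign and stays bounded away from zero at the claimed rate.

### 1.1 Related Literature

Guarantees for balancing weights usually concern a worst-case difference in means over a fixed function class (Kallus, 2016; Hirshberg & Wager, 2021). Gu et al. (2026) give sharp rates for such criteria with black-box classes. Ozery-Flato et al. (2018) also balance against a classifier. Our upper bounds begin, as in Kallus (2018), by comparing the fitted weights with the true ones. We know of no earlier lower bound for balancing against a weight-decayed discriminator.

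That weight decay is a fractional power of a product of layer norms is well known (Neyshabur et al., 2015). Liu et al. (2020) observe that it becomes a weak restraint on overfitting in deep networks. Ziyin et al. (2022) show that it makes the zero network optimal in deep linear regression when the signal is weak. The closest adversarial result is that of Sahiner et al. (2021), who show that a Wasserstein discriminator with one hidden layer and weight decay enforces moment matching only up to a tolerance. Our contribution is the statistical rate of the logistic game at every depth, including the lower bound that holds along the whole regularization path.

In fixed dimension we need an interpolation lemma. Its first step is the Radon transform argument of Mao et al. (2024). Its second is in the spirit of Maiale (2026), who shows, for row-sum norms, that a second hidden layer lowers the cost of approximation.

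## 2 Balancing Against a Weight-Decayed Discriminator

We observe $n$ independent copies of $(X,T,Y)$, where $X$ lies in the unit ball of $\mathbb R^d$, $T\in\{0,1\}$, and $Y=Y(T)$. Let $\mathcal T_t=\{i:T_i=t\}$, $n_t=|\mathcal T_t|$, $e(x)=\mathbb P(T=1\mid X=x)$, and $f_0(x)=\mathbb E[Y(0)\mid X=x]$. The target is $\tau=\mathbb E[Y(1)-Y(0)\mid T=1]$. We write $\sigma(z)=\max(z,0)$, and $v_1,\dots,v_d$ is the standard basis.

### 2.1 The Estimator

For a probability vector $w$ on $\mathcal T_0$, set
$$P_1g=\frac1{n_1}\sum_{i\in\mathcal T_1}g(X_i),\qquad P_wg=\sum_{i\in\mathcal T_0}w_ig(X_i),\qquad \hat\tau_w=\frac1{n_1}\sum_{i\in\mathcal T_1}Y_i-\sum_{i\in\mathcal T_0}w_iY_i .$$
The uniform vector is denoted $\bar w$. The discriminator is a fully connected network
$$f_\theta(x)=A_{H+1}\,\sigma(A_H\cdots\sigma(A_1x+b_1)\cdots+b_H)+b_{H+1},\qquad R(\theta)=\sum_{l=1}^{H+1}\|A_l\|_F^2 .$$
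The depth $H\ge1$ is fixed. The widths and $d$ may depend on $n$, and biases are not penalized. With $\ell(z)=\log\frac{2}{1+\exp(-z)}$, define
$$L(f;w)=P_1\ell(f)+P_w\ell(-f),\qquad I^2(w)=\sup_\theta\Big\{L(f_\theta;w)-\frac\psi2R(\theta)\Big\}.$$
For $\psi\ge0$ and $\lambda>0$, DeepMatch returns $\hat\tau=\hat\tau_{\hat w}$, where
$$\hat w\in\operatorname*{argmin}_{w\in\mathcal V}\ I^2(w)+\lambda\|w\|_2^2. \tag{2.1}$$
Here $\mathcal V$ is the closure of the set of weights $w_i\propto\exp(g(X_i))$, $g\in\mathcal G$. We require only that $\mathcal G$ contain the functions $\alpha+\beta\sigma(x_1)$. Thus $\mathcal G$ may be any fully connected ReLU weight network, or the class of all functions. Ties are broken without using outcomes, and $\hat\tau=0$ if a group is empty.

Let $\|f\|$ be the infimum of $\prod_l\|A_l\|_F$ over representations of $f$ on the unit ball. Then $f$ is $\|f\|$-Lipschitz and $\|tf+b\|=|t|\,\|f\|$. Put
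$$p=\frac2{H+1},\qquad \kappa=\frac\psi p,\qquad \delta=\kappa^{1/(2-p)},\qquad\text{and note that}\quad \frac p{2-p}=\frac1H .$$
Layers can be rescaled to have equal norms without changing $f$, so the AM–GM inequality gives
$$I^2(w)=\sup_f\big\{L(f;w)-\kappa\|f\|^p\big\}. \tag{2.2}$$

### 2.2 Worst-Case Error

We take both networks to be correctly specified.

**Assumption 1.** $\mathbb E[Y(0)\mid T,X]=f_0(X)$, $\|f_0\|\le1$, $\operatorname{logit}e\in\mathcal G$, $1/4\le e(X)\le3/4$, $\operatorname{Var}(Y\mid X,T=0)\le1$, and $\operatorname{Var}(Y\mid T=1)\le1$.

Let $\mathcal E_n(\psi,\lambda)$ be the infimum of those $\epsilon$ for which $\mathbb P(|\hat\tau-\tau|>\epsilon)\le1/10$ under every law satisfying Asn. 1. The best-tuned error is
$$\mathcal E_n^*=\inf_{\psi\ge0,\ \lambda>0}\mathcal E_n(\psi,\lambda).$$
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $H$. In Thm. 5 and Lemma 9 they may also depend on $d$. All rate statements are for sufficiently large $n$.

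## 3 Two Ways for the Discriminator to Fail

### 3.1 Too Much Decay

Let $\operatorname{IPM}(w)=\sup_{\|f\|\le1}|P_1f-P_wf|$. The discriminator controls this imbalance down to the scale $\delta$ and no further.

**Theorem 1.** *For every architecture:*

*(a) $\operatorname{IPM}(w)\le\max\{3I(w),8\delta\}$ for all $w$.*

*(b) $\mathcal E_n(\psi,\lambda)\ge c\,(n^{-1/2}+\min\{1,\delta\})$ for all $\psi\ge0$ and $\lambda>0$.*

**Example 1.** Let $\epsilon=\min\{\delta/14,1/2\}$. Let $X$ be uniform on $\{0,v_1\}$, with $e(0)=(1+\epsilon)/2$, $e(v_1)=(1-\epsilon)/2$, and $Y(0)=Y(1)=\mathbb 1\{X=v_1\}$. For fixed $\psi>0$, we have $I(\bar w)=0$ with probability tending to one. DeepMatch then does no reweighting, and $\hat\tau\to-\epsilon$ in probability although $\tau=0$.

Thm. 8 of Kallus (2018) is stated for a Lagrangian version of eq. (2.1). We verify in Sec. 6 that this version also returns $\bar w$ in Example 1. Its root-$n$ conclusion therefore fails when $R$ is the sum of squared weights. This does not contradict that paper's results about the penalty $t^2$.

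### 3.2 Too Little Decay

Say that an architecture *memorizes at cost $M$* if there is a finite set $B\subset\{x:\|x\|_2\le1,\ x_1\le0\}$, with $|B|\ge10^4n$, such that every function $B\cup\{v_1\}\to[-1,1]$ is interpolated by a network with $\|f\|\le M$.

**Example 2.** Let $X=v_1$ with probability $1/2$, and otherwise let $X$ be uniform on $B$. Set $e(v_1)=1/4$, $e=3/4$ on $B$, and $Y(0)=Y(1)=\mathbb 1\{X=v_1\}$.

Both examples satisfy Asn. 1 with $f_0(x)=\sigma(x_1)$. In Example 2, controls at $v_1$ cannot be told apart from the treated units there, while controls in $B$ can be recognized individually. The game therefore puts too much weight on $v_1$.

**Theorem 2.** *Suppose the architecture memorizes at cost $M$. If $\kappa M^p\le10^{-3}$, then $\mathcal E_n(\psi,\lambda)\ge1/5$ for every $\lambda>0$. Consequently,*
$$\mathcal E_n^*\ge c\,\big(n^{-1/2}+M^{-1/H}\big).$$

## 4 The Price of Depth

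### 4.1 Rich Covariates

In high dimension, the two examples describe the worst case completely.

**Theorem 3.** *Let $d>10^4n$, and let the widths be arbitrary. Then*
$$\mathcal E_n^*\asymp n^{-1/(2H)} .$$
*If $\psi\le cn^{-1/(H+1)}$, then $\inf_\lambda\mathcal E_n(\psi,\lambda)\ge1/5$. If $\psi\ge Cn^{-1/(H+1)}$, then*
$$\inf_\lambda\mathcal E_n(\psi,\lambda)\asymp\min\{1,\psi^{(H+1)/(2H)}\}.$$
*The upper bounds hold in every dimension with $\lambda=1$.*

A dimension-free guarantee of accuracy $\epsilon$ thus takes on the order of $\epsilon^{-2H}$ observations. This holds even with one neuron per layer.

### 4.2 Tuning on the Data

The hard distribution in Thm. 3 depends on $\psi$, which leaves room for a rule that selects $\psi$ from the data. The next result excludes every such rule.

**Theorem 4.** *Let $H\ge2$ and $d\ge n^3$, and let the widths be arbitrary. In Example 2 with $B=\{v_2,\dots,v_d\}$, with probability tending to one,*
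$$\sup_{\psi\ge0,\ \lambda>0}\ (\hat\tau-\tau)\le-\tfrac1{400}\,n^{-1/(2H)} .$$

In this example outcomes are noiseless and there is one binary confounder. Stratifying on it gives zero error.

### 4.3 Few Covariates

In fixed dimension, memorizing costs more, and some depth is free.

**Theorem 5.** *Fix $d$. If $H\ge2$, suppose the first two hidden layers have at least $Cn^2$ neurons each. Then*
$$\mathcal E_n^*\asymp n^{-1/2}\quad\text{if and only if}\quad H=1\ \text{ or }\ dH\le4 .$$
*More precisely, with $\beta_d=\frac12+\frac6{d(d+3)}$ and $\gamma_d=\max\{\frac12,\frac2d\}$,*
$$c\,n^{-\min\{1/2,\ \beta_d/H\}}\le\mathcal E_n^*\le C\,n^{-\min\{1/2,\ \gamma_d/H\}} .$$
*The upper bound holds for all widths. For $d=1$ the bounds coincide, giving $\mathcal E_n^*\asymp n^{-\min\{1/2,\,2/H\}}$.*

The root-$n$ rate therefore tolerates four hidden layers with one covariate, two with two covariates, and one with three or more.

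### 4.4 Restoring the Rate

The loss is caused by the shape of the penalty, and it can be removed without changing either network.

**Theorem 6.** *Replace $\frac\psi2R(\theta)$ by $Cn^{-1/2}R(\theta)^{(H+1)/2}$, with $C$ sufficiently large, and take $\lambda=1$. Then the worst-case error is $O(n^{-1/2})$, uniformly over dimensions and widths.*

## 5 Conclusions

With weight decay, the best dimension-free guarantee for DeepMatch is $n^{-1/(2H)}$, and for deep discriminators no method of tuning improves it. In fixed dimension we found exactly when the root-$n$ rate is attainable by wide networks with tuning fixed in advance. Two questions remain open there: the exact exponent for $d\ge2$ outside the root-$n$ range, and whether Thm. 4 has an analogue. Like the guarantee they address, our results concern the weighting estimator at an exact solution of the game. They do not cover early stopping or regression adjustment.

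## 6 Proofs

The function $\ell$ is increasing, concave, 1-Lipschitz and at most $\log2$. With $h=\tanh(z/2)$, it satisfies
$$z/2-z^2/8\le\ell(z)\le z/2,\qquad \ell(z)=\log(1+h)\le h-h^2/4. \tag{6.1}$$
In Examples 1 and 2, we write $a$, $u$ and $\bar u$ for the masses that $P_1$, $P_w$ and $P_{\bar w}$ put on $v_1$. Then $\hat\tau_w-\tau=a-u$.

**Lemma 7.** *Let $J(s)=\sup_b\{\ell(b)+s\ell(-b)\}$, so that $J(1)=0$. For $a\in[1/5,4/5]$, $u\in[0,1]$, $s\in(0,1]$ and real $z,z_0$,*
$$a\ell(z)+(1-a)\ell(z_0)+s\big[u\ell(-z)+(1-u)\ell(-z_0)\big]-J(s)\le7|a-u|^{2-p}|z-z_0|^p .$$

*Proof.* Tangent lines at the maximizer $b=-\log s$ bound the left side by $\frac s{1+s}(a-u)(z-z_0)$.

Its supremum over $z,z_0$ is $\mathrm{KL}(a\|m)+s\,\mathrm{KL}(u\|m)$, where $\mathrm{KL}$ is the Bernoulli divergence and $m=(a+su)/(1+s)$. This $m$ minimizes that expression. Replacing it by $a$ gives the bound
$$\mathrm{KL}(u\|a)\le\frac{(a-u)^2}{a(1-a)}\le7(a-u)^2 .$$
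Combine the two bounds using $\min\{x,y\}\le x^py^{1-p}$. □

*Proof of Thm. 1 and Example 1.* For (a), take $\|f\|\le1$. We may assume $f(0)=0$, so that $|f|\le1$, and $t=P_1f-P_wf\ge0$. By eq. (6.1), $L(tf;w)\ge t^2/4$. Hence $t^2/4\le I^2(w)+\kappa t^p$. It follows that $t^2\le8I^2(w)$ or $t^{2-p}\le8\kappa$, which proves (a).

For (b), the law with $e=1/2$, $Y(0)=0$ and independent standard normal $Y(1)$ gives $\mathcal E_n\ge cn^{-1/2}$. It remains to treat Example 1 when $\epsilon\ge Cn^{-1/2}$.

The population values of $a$ and $\bar u$ are $(1-\epsilon)/2$ and $(1+\epsilon)/2$. Thus the event
$$a\in[1/5,4/5],\qquad \epsilon/2\le\bar u-a\le2\epsilon\le\delta/7$$
has probability at least $0.8$, and its probability tends to one if $\psi$ is fixed. On this event, Lemma 7 gives
$$L(f;\bar w)\le7(\delta/7)^{2-p}\|f\|^p\le\kappa\|f\|^p$$
for all $f$, so $I(\bar w)=0$. Since $\bar w$ uniquely minimizes $\|w\|_2$, we have $\hat w=\bar w$, and the error is at least $\epsilon/2$.

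The Lagrangian version selects among the normalized minimizers of $I^2(sw)+\lambda s^2\|w\|_2^2+\phi s$, where $s>0$ is the total control weight and $\phi>0$. This objective is at least $J(s)+\lambda s^2/n_0+\phi s$, strictly so unless $w=\bar w$. Since $J'(s)=\log\frac{2s}{1+s}$, the lower bound is minimized at some $s^*\in(0,1)$. On the event above, Lemma 7 shows that it is attained at $(s^*,\bar w)$. Every candidate is therefore $\bar w$. □

*Proof of Thm. 2.* Use Example 2. Let $\vartheta$ be the fraction of treated units that share a point of $B$ with a control. Then $\mathbb E\vartheta\le n/|B|\le10^{-4}$. With probability at least $0.8$,
$$|a-\tfrac14|\le0.01,\qquad|\bar u-\tfrac34|\le0.01,\qquad\vartheta\le10^{-3}. \tag{6.2}$$
Define
$$U(u)=\sup_z\{a\ell(z)+u\ell(-z)\}+(2-a-u)\log2 .$$
The maximizer is $z=\log(a/u)$, and $U'(u)=\log\frac u{a+u}\le-1/5$. We claim that, for every $w$ and $\zeta\ge2$,
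$$U(u)-2\exp(-\zeta)-\zeta\vartheta-\kappa(\zeta M)^p\ \le\ I^2(w)\ \le\ U(u). \tag{6.3}$$

The upper bound follows from $\ell\le\log2$. For the lower bound, interpolate $-\zeta$ at the points of $B$ holding a control, $\zeta$ at the other sampled points of $B$, and $\min\{\zeta,\log(a/u)\}$ at $v_1$. These values lie in $[-\zeta,\zeta]$, so the norm needed is at most $\zeta M$. Now use $\ell(\zeta)\ge\log2-\exp(-\zeta)$ and $\ell(-\zeta)=\ell(\zeta)-\zeta$. Truncation at $v_1$ loses at most $a\exp(-\zeta)$. This proves eq. (6.3). Only sampled points had to be interpolated.

Take $\zeta=6$ and suppose $\kappa M^p\le10^{-3}$. Any $w$ with $u\le1/2$ then has
$$I^2(w)\ge U(u)-0.02\ge U(\bar u)+0.048-0.02>I^2(\bar w).$$
Also $\|w\|_2\ge\|\bar w\|_2$ and $\bar w\in\mathcal V$. Hence $\hat w$ has $u>1/2$, and its error exceeds $1/5$.

If instead $\kappa M^p>10^{-3}$, then $\delta\ge10^{-3}M^{-1/H}$ and Thm. 1(b) applies. The Lipschitz bound forces $M\ge1$, so the two cases give the stated bound on $\mathcal E_n^*$. □

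The upper bounds use standard facts about the following classes (cf. Neyshabur et al., 2015). Let $\mathcal K_0=\{x\mapsto\nu\cdot x:\|\nu\|_2\le1\}$. Let $\mathcal K_{l+1}$ be the uniformly closed absolutely convex hull of
$$\{\sigma(g+b)-\sigma(b):g\in\mathcal K_l,\ b\in\mathbb R\}$$
on the unit ball.

**Lemma 8.** *For any widths:*

*(a) $f-f(0)\in\|f\|\,\mathcal K_H$ and $\tanh(f/2)-\tanh(f(0)/2)\in\|f\|\,\mathcal K_{H+1}$.*

*(b) The empirical Rademacher complexity of $\mathcal K_l$ is at most $C_ln^{-1/2}$.*

*(c) The sup-norm metric entropy of $\mathcal K_l$ at scale $\epsilon$ is at most $C_d\,\epsilon^{-d/2}$.*

*Proof.* (a) By induction, the $j$th preactivation in layer $l$, minus its value at $0$, belongs to $r_{l,j}\mathcal K_{l-1}$. Here $r_1$ is the vector of row norms of $A_1$, and $r_{l+1}=|A_{l+1}|r_l$ with absolute values taken entrywise. Since $\|r_{l+1}\|_2\le\|A_{l+1}\|_F\|r_l\|_2$, the first claim follows. For the second, $\varphi(z)=\tanh(z/2)$ satisfies $\varphi(z)=-1+\int\varphi''(b)\sigma(z-b)\,db$ and $\int|\varphi''|=1$.

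(b) Members of $\mathcal K_l$ are bounded by 1, so the definition may be restricted to $|b|\le1$. The contraction inequality gives $\mathfrak R_n(\mathcal K_{l+1})\le2\mathfrak R_n(\mathcal K_l)+3n^{-1/2}$. Also $\mathfrak R_n(\mathcal K_0)\le n^{-1/2}$.

(c) Consider differences $g_1-g_2$ of convex 1-Lipschitz functions vanishing at $0$. This class is closed, is absolutely convex, and contains $\mathcal K_0$. It contains every $\mathcal K_l$ because
$$\sigma(g_1-g_2+b)-\sigma(b)=\big[\max\{g_1+b,g_2\}-\sigma(b)\big]-g_2 .$$
By Bronshtein (1976), the convex 1-Lipschitz functions bounded by 1 on the unit ball have sup-norm entropy at most $C_d\,\epsilon^{-d/2}$. □

*Proof of Thm. 3.* For the lower bounds, take $B=\{v_2,\dots,v_{N+1}\}$ with $N=10^4n$. The function $\sigma(\sum_j(y_j+1)x_j)-1$ takes the value $y_j\in[-1,1]$ at $v_j$. It uses one neuron per layer and has norm at most $2\sqrt{N+1}$. Apply Thms. 1(b) and 2.

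For the upper bounds, let $r_i=e(X_i)/(1-e(X_i))\in[1/3,3]$, and let $\tilde w_i\propto r_i$ on $\mathcal T_0$. Then $\tilde w\in\mathcal V$. Given the covariates, the variables $\xi_i=T_i-(1-T_i)r_i$ are independent, centered and bounded by 3. For every $g$,
$$P_1g-P_{\tilde w}g=\frac1{n_1}\sum_{i=1}^n\xi_i\big(g(X_i)-P_{\tilde w}g\big). \tag{6.4}$$
With probability at least $0.99$,
$$n_0,n_1\ge n/5,\qquad\Big|\sum_i\xi_i\Big|\le C\sqrt n,\qquad\frac1{9n}\le\tilde w_i\le\frac{45}n. \tag{6.5}$$
By eq. (6.4), symmetrization, Lemma 8(a,b) and Markov's inequality, we also have $\operatorname{IPM}(\tilde w)\le Cn^{-1/2}$ outside a further event of probability $0.01$. Then eq. (6.1) gives
$$L(f;\tilde w)\le C\min\{1,\|f\|/\sqrt n\}\le Cn^{-p/2}\|f\|^p .$$
Thus $I(\tilde w)=0$ when $\kappa\ge Cn^{-p/2}$. In particular,
$$I^2(\tilde w)+\|\tilde w\|_2^2\le C/n. \tag{6.6}$$

With $\lambda=1$, the same bound holds for $\hat w$ by optimality. Thm. 1(a) then gives $\operatorname{IPM}(\hat w)\le C(n^{-1/2}+\delta)$, and always $\operatorname{IPM}(\hat w)\le2$. Let $\varepsilon_i=Y_i-f_0(X_i)$. Then
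$$\hat\tau-\tau=(P_1-P_{\hat w})f_0+\frac1{n_1}\sum_{i\in\mathcal T_1}(\varepsilon_i-\tau)-\sum_{i\in\mathcal T_0}\hat w_i\varepsilon_i .$$
Given the treatments, the second term is centered with variance at most $4/n_1$. Given treatments and covariates, the third is centered with variance at most $\|\hat w\|_2^2$. So whenever eqs. (6.5) and (6.6) hold with probability at least $0.98$, Chebyshev's inequality yields
$$\mathcal E_n(\psi,1)\le C\big(n^{-1/2}+\min\{1,\delta\}\big). \tag{6.7}$$
Finally, $\delta\asymp\psi^{(H+1)/(2H)}$, and $\kappa\asymp n^{-p/2}$ corresponds to $\delta\asymp n^{-1/(2H)}\ge n^{-1/2}$. □

*Proof of Thm. 4.* With probability tending to one, eq. (6.2) holds, $n_0,n_1\ge n/3$, and no two units share a point of $B$. The rest of the proof is deterministic on this event, and its constants do not depend on $\psi$, $\lambda$ or the widths. As in the previous proof, the sampled points can be interpolated at cost $2\sqrt n$. So eq. (6.3) holds with $\vartheta=0$ and $M=2\sqrt n$.

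*Step 1: Reduction to one slope.* Let $w(u)$ spread mass $u$ evenly over the controls at $v_1$ and mass $1-u$ evenly over the controls in $B$. On the whole simplex, the objective in eq. (2.1) is strictly convex. It is also invariant under permutations within either set of controls, as one sees by permuting columns of $A_1$. Its unique minimizer is therefore some $w(\hat u)$. Every $w(u)$ lies in $\mathcal V$, so $\hat w=w(\hat u)$.

Put $F(u)=I^2(w(u))$ and $\epsilon=n^{-1/(2H)}/400$, and from now on fix $u=a+\epsilon$. The function $u'\mapsto\|w(u')\|_2^2$ strictly decreases on $[0,\bar u]$. It therefore suffices to show that $F(u')\ge F(u)$ for all $u'<u$. If $\psi=0$, then $F=U$ by eq. (6.3), and this is immediate.

Suppose $\psi>0$. The supremum defining $F(u)$ is attained. Indeed, $R$ is bounded along a maximizing sequence. Hidden biases may be bounded layer by layer, since a neuron with a very large bias is always active or always inactive, and the excess can be absorbed in the next layer. The output bias is then bounded, because $L\to-\infty$ as it diverges.

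Let $f$ be a maximizer. Write $z=f(v_1)$, $z_0=f(0)$ and $t=\prod_l\|A_l\|_F$, and let $\bar\ell$ be the average of $\ell(-f)$ over the controls in $B$. Using the same discriminator at $u'$ gives
$$F(u')\ge F(u)+(u'-u)\big(\ell(-z)-\bar\ell\big).$$
We are done if $\ell(-z)\le\bar\ell$. Assume, for a contradiction, that $\ell(-z)>\bar\ell$.

*Step 2: An ordering of the discriminator's values.* Shrinking column $j$ of $A_1$ toward zero does not increase $R$. It moves $f(v_j)$ continuously to $z_0$ and leaves the values at all other basis vectors unchanged. Optimality therefore implies:

1. $f\le z_0$ at every control in $B$, and $f\ge z_0$ at every treated unit in $B$.
2. If $z<z_0$, then $z\ge\log(a/u)$, because $a\ell(z)+u\ell(-z)$ strictly increases below that value.

The first property gives $\bar\ell\ge\ell(-z_0)$, so our assumption forces $z<z_0$. The second then gives
$$z\ge\log(a/u),\qquad\bar\ell<\ell(-z)\le C\epsilon. \tag{6.8}$$

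*Step 3: The discriminator gains almost nothing.* Let $\pi=\operatorname{logit}^{-1}(f)$. Let $m_0$ be the average of $\pi$ over the controls in $B$, and let $m_1$ be the average of $1-\pi$ over the treated units in $B$. Stationarity in the output bias says
$$a(1-\pi(v_1))+(1-a)m_1=u\pi(v_1)+(1-u)m_0 .$$
By eq. (6.8), $a(1-\pi(v_1))\le u\pi(v_1)$. Hence $m_0\le\frac{1-a}{1-u}m_1\le(1+C\epsilon)m_1$.

By the ordering, every control in $B$ has $\pi\le\pi(0)\le1-m_1$. On $[0,1-m_1]$, concavity gives $\log(1-\pi)\ge\frac\pi{1-m_1}\log m_1$. Since $\ell(-f)=\log2+\log(1-\pi)$, averaging yields
$$\bar\ell\ge\log2-(1+C\epsilon)\chi(m_1),\qquad\chi(m)=\frac{m\log(1/m)}{1-m}.$$
Now $\chi(1/2)=\log2$, and on $(0,1)$,
$$\chi'(m)=\frac{\log(1/m)-(1-m)}{(1-m)^2}\ge\frac12 .$$
Together with eq. (6.8), this gives $m_1\ge1/2-C\epsilon$. The average of $\ell(f)=\log(2\pi)$ over the treated units in $B$ is therefore at most $1-2m_1\le C\epsilon$. By eq. (6.1), the point $v_1$ contributes at most $(a-u)\tanh(z/2)\le\epsilon$ to $L$. Adding the three contributions and using $F(u)\ge0$, we obtain
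$$\kappa t^p\le L(f;w(u))\le C\epsilon,\qquad F(u)\le C\epsilon. \tag{6.9}$$

*Step 4: The contradiction.* We have $U(u)\ge(2-a-u)\log2\ge1$. Comparing eq. (6.9) with eq. (6.3) at $\zeta=6$ shows that $\kappa(12\sqrt n)^p\ge1/2$ for large $n$. Thus $\kappa\ge n^{-p/2}/24$, and eq. (6.9) gives $(t/\sqrt n)^p\le C\epsilon\to0$.

The layers after $A_1$ form a map with Lipschitz constant at most $\prod_{l\ge2}\|A_l\|_F$. Therefore $\sum_j(f(v_j)-z_0)^2\le t^2$. Every unit in $B$ has weight at most $C/n$. By Cauchy–Schwarz, replacing $f$ by $z_0$ on $B$ changes $L$ by at most $Ct/\sqrt n$. Lemma 7 now gives
$$L(f;w(u))\le7\epsilon^{2-p}t^p+\frac{Ct}{\sqrt n}\le\Big[\frac7{400}+C\Big(\frac t{\sqrt n}\Big)^{1-p}\Big]n^{-p/2}t^p\le\frac34\kappa t^p .$$
The last inequality holds for large $n$ because $p<1$. By eq. (6.9), $t=0$. Then $f$ is constant, contradicting $z<z_0$. □

The lower bound in Thm. 5 uses the following construction.

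**Lemma 9.** *If $H\ge2$ and the first two hidden layers have at least $Cn^2$ neurons each, the architecture memorizes at cost $Cn^{\beta_d}$.*

*Proof. Step 1: A common first layer.* Let $S\subset[0,1]^D$ be finite. For $h\in C_c^\infty(\mathbb R^D)$, write $|h|_*^2=\int|\omega|^{D+3}|\hat h(\omega)|^2d\omega$. We claim that there is one layer $\Phi(x)=\sigma(Ax+b)$, with $\|A\|_F\le C$ and $O(|S|^2)$ neurons, such that every such $h$ agrees on $S$ with an affine function of $\Phi$ whose slope has Euclidean norm at most $C(\|h\|_\infty+|h|_*)$.

Fourier inversion in polar coordinates gives
$$h(x)=\int_{\mathbb S^{D-1}}h_\nu(\nu\cdot x)\,d\nu,\qquad h_\nu(b)=c_D\int_{\mathbb R}\hat h(r\nu)\exp(irb)|r|^{D-1}dr .$$
By Plancherel's theorem, $\iint h_\nu''(b)^2\,db\,d\nu=C|h|_*^2$. Let $\mu$ be the uniform probability measure on $\mathbb S^{D-1}\times[-\sqrt D,\sqrt D]$. Taylor's formula at $-\sqrt D$ expresses $h$ on the cube as an affine function plus
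$$\int\eta(\nu,b)\,\sigma(\nu\cdot x-b)\,d\mu,\qquad\|\eta\|_{L_2(\mu)}\le C|h|_* .$$
The affine part is bounded on the cube by $\|h\|_\infty+C|h|_*$, which also bounds its slope up to a constant. It is represented by the $D$ neurons $\sigma(x_l)$.

Let $\varphi=(\sigma(\nu\cdot x-b))_{x\in S}$. By Carathéodory's theorem, $\Gamma=\int\varphi\varphi^\top d\mu$ is a convex combination $\sum_r\mu_r\varphi_r\varphi_r^\top$ of at most $|S|^2+1$ terms. The maps $\eta\mapsto\int\eta\varphi\,d\mu$ and $(\eta_r)\mapsto\sum_r\eta_r\sqrt{\mu_r}\varphi_r$ send their respective unit balls onto the same ellipsoid, determined by $\Gamma$. The neurons $\sqrt{\mu_r}\varphi_r$ have total squared weight 1. This proves the claim.

*Step 2: Products of signs.* For an integer $k$, put $j=\lceil k^{(d-1)/4}\rceil$ and $m=kj$. Then $k^{(d+3)/2}\le m^2$. Choose the least $k$ with $m^d\ge10^4n$, so that $m^d\asymp n$. Let $S$ consist of the $m^d$ points
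$$x=\frac1k\Big(Q+\frac\iota{2j}\Big),\qquad Q\in\{0,\dots,k-1\}^d,\quad\iota\in\{0,\dots,j-1\}^d .$$

Fix a smooth bump $\Lambda$ that equals 1 on $[0,1/2]^d$ and is supported in $(-1/4,3/4)^d$. Any sign function $s_0(Q)$ extends to $h(x)=\sum_Qs_0(Q)\Lambda(kx-Q)$. Derivatives of $h$ of order $r$ have $L_2$ norm $O(k^r)$, so Cauchy–Schwarz gives $|h|_*\le Ck^{(d+3)/2}\le Cm^2$.

Any sign function $s_l(\iota_l)$, for $1\le l\le d$, is a function of the coordinate $x_l$ at $m$ points separated by at least $1/(2m)$. Disjoint one-dimensional bumps extend it with $|h|_*\le Cm^2$, where now $D=1$.

Stack the $d+1$ layers given by Step 1. For every choice of signs, $\Sigma=s_0(Q)+\sum_ls_l(\iota_l)$ is an affine function of this common layer, with slope of norm at most $Cm^2$. The product $s_0\prod_ls_l$ is determined by $\Sigma$, which takes at most $d+2$ values. It is therefore a constant plus a combination, with bounded coefficients, of $d+1$ second-layer neurons $\sigma(\Sigma-b)$.

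*Step 3: Arbitrary labels.* We use the argument behind Littlewood's mixed-norm inequality. Given $z\in\mathbb R^S$, draw all the signs $s_l(\iota_l)$, $l\ge1$, independently, and put $Z_Q=\sum_\iota z(Q,\iota)\prod_ls_l(\iota_l)$. Bonami's inequality (1970) states that $\mathbb EZ^4\le9^d(\mathbb EZ^2)^2$ for a polynomial $Z$ of degree $d$ in independent signs. With Hölder's inequality, it gives
$$\mathbb E|Z_Q|\ge3^{-d}\|z(Q,\cdot)\|_2\ge3^{-d}j^{-d/2}\|z(Q,\cdot)\|_1 .$$
Taking $s_0(Q)$ to be the sign of $Z_Q$ shows that some product has inner product at least $3^{-d}j^{-d/2}\|z\|_1$ with $z$. By separation and Carathéodory's theorem, every $y\in[-1,1]^S$ is $3^dj^{d/2}$ times a convex combination of at most $|S|+1$ products.

Split each convex coefficient into two square roots, placing one in the second layer and one in the output layer. The resulting network interpolates $y$, with
$$\|A_1\|_F\le C,\qquad\|A_2\|_F\le Cm^2,\qquad\|A_3\|_F\le Cj^{d/2}.$$
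Since $j\asymp m^{(d-1)/(d+3)}$, its norm is at most $Cm^{d/2+6/(d+3)}\le Cn^{\beta_d}$.

Finally, take $B=-S/\sqrt d$, which changes the norm by a constant factor. The Lipschitz bound gives $|f(v_1)|\le1+2\|f\|$. The value at $v_1$ can thus be corrected by adding $\sigma(x_1)$, which vanishes on $B$, with a coefficient of size $O(n^{\beta_d})$. Placing two networks with two hidden layers side by side adds their values of $R$, so the norm remains $O(n^{\beta_d})$. Each further layer passes the output through one neuron, using $f=\sigma(f+b)-b$ for large $b$, at no cost in norm. □

*Proof of Thm. 5.* For $H\ge2$, the lower bound follows from Thm. 2 and Lemma 9. For $H=1$, it follows from Thm. 1(b). For $d\ge4$, the upper bound is contained in Thm. 3.

Let $d\le3$ and $\alpha=d/2<2$, and reuse the notation from the proof of Thm. 3. Write $\|\cdot\|_n$ for the empirical $L_2$ norm over all $n$ units, and $g^\circ$ for $g$ minus its mean over them.

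We use van de Geer (2000, Lemma 8.4). It states that, for independent, centered, uniformly sub-Gaussian $\xi_i$ and a $\|\cdot\|_n$-bounded class with entropy at most $A\epsilon^{-\alpha}$, $0<\alpha<2$, the variable
$$\sup_g\frac{|n^{-1/2}\sum_i\xi_ig(X_i)|}{\|g\|_n^{1-\alpha/2}}$$
has a sub-Gaussian tail, uniformly in $n$. By Lemma 8(c), this applies conditionally on the covariates to $\{g^\circ:g\in\mathcal K_{H+1}\}$. With probability at least $0.98$, the supremum is at most $C$ and eq. (6.5) holds.

For any discriminator $f$, put $t=\|f\|$, $h=\tanh(f/2)$ and $\rho=\|h^\circ\|_n$. Eqs. (6.1), (6.4) and (6.5), together with Lemma 8(a), give
$$\begin{aligned}L(f;\tilde w)&\le(P_1-P_{\tilde w})h^\circ-\tfrac14(P_1+P_{\tilde w})h^2\\&\le Cn^{-1/2}t^{\alpha/2}\rho^{1-\alpha/2}+Cn^{-1/2}\rho-\rho^2/36 .\end{aligned}$$
Maximize over $\rho$ and recall that $L\le2\log2$. With $q=2d/(d+4)$, we obtain
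$$L(f;\tilde w)\le C\min\{1,(tn^{-2/d})^q\}+C/n .$$

If $dH\ge4$, then $q\ge p$, and the minimum is at most $(tn^{-2/d})^p$. So $\kappa=Cn^{-2p/d}$ gives eq. (6.6), with $\delta\asymp n^{-2/(dH)}$.

If $dH<4$, then $q<p$, and
$$(tn^{-2/d})^q=\frac{(t\sqrt n)^q}n\le\frac{1+(t\sqrt n)^p}n .$$
So $\kappa=Cn^{p/2-1}$ gives eq. (6.6), with $\delta\asymp n^{-1/2}$. In both cases, eq. (6.7) proves the upper bound.

For the classification, $\gamma_d/H\ge1/2$ whenever $H=1$ or $dH\le4$. The remaining cases are $d=1$ with $H\ge5$, $d=2$ with $H\ge3$, and $d\ge3$ with $H\ge2$. In these cases $\beta_d/H$ is at most $2/5$, $11/30$ and $5/12$, respectively, and each is less than $1/2$. □

*Proof of Thm. 6.* By AM–GM and rescaling, the modified objective is eq. (2.2) with $p=1$ and $\kappa$ a large multiple of $n^{-1/2}$. The proofs of Thm. 1(a) and eq. (6.7) used the penalty only through eq. (2.2) and $0<p\le1$. They therefore apply with $\delta=\kappa\asymp n^{-1/2}$. □
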